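# Two responses in general position make Gaussian index models estimable from O(p) observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a multivariate response whose groups of components depend on a $p$-dimensional Gaussian covariate through different effective dimension reduction (EDR) spaces. For a single group, there are links for which low-degree methods need about $p^{k/2}$ observations, with $k$ arbitrarily large. We show that a second group removes this obstruction. For every pair of links, with errors that are independent between groups or additive, and for almost every relative position of the two EDR spaces, iterated second-order inverse regression on the joint response is exhaustive. A polynomial-time estimator then recovers the EDR spaces at rate $\sqrt{p/n}$ and clusters the components once $n\ge Cp$, where $C$ depends on the links and the relative position but not on $p$. For two even single index links with generative exponent $k\ge4$, independent errors and small index correlation $\rho$, we show that $\min(p^{k/2},p\rho^{-2(k-1)})$ observations suffice, up to a constant. A lower bound for low-degree tests matches this up to logarithmic factors.

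**Keywords:** dimension reduction, multivariate response, inverse regression, generative exponent, Hermite expansion.

## 1 Introduction

Dimension reduction for the regression of $\mathbf y\in\mathbb R^q$ on $\mathbf x\in\mathbb R^p$ looks for the smallest subspace $\mathrm{Span}(\mathbf B)$ such that $\mathbf y\perp\mathbf x\mid\mathbf B'\mathbf x$. We call it the EDR space of $\mathbf y$. Coudret, Girard and Saracco (2013) pointed out that the components of $\mathbf y$ need not share one small EDR space. They proposed to run sliced inverse regression (SIR) on each component, to cluster the estimated spaces, and to treat each cluster separately.

We consider their model in the following form. The response is split into $L\ge2$ blocks, which need not be known, and

$$\mathbf y^{[l]}=f_l(\mathbf z_l,\varepsilon_l),\qquad \mathbf z_l=\mathbf B_l'(\mathbf x-\mu),\qquad l=1,\dots,L.\tag{1}$$

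Here $\mu=\mathbb E(\mathbf x)$, $\Sigma=\mathbb V(\mathbf x)$, and $\mathbf B_l$ is a $p\times K_l$ matrix with $K_l\ge1$ and $\mathbf B_l'\Sigma\mathbf B_l=\mathbf I$. The links $f_l$ are measurable, and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_L)$ is independent of $\mathbf x$. We refer to the links and the law of $\varepsilon$ as the *specification*. Three assumptions are used throughout.

- (A1) $\mathbf x\sim\mathcal N_p(\mu,\Sigma)$ with $\Sigma$ invertible.
- (A2) Either (a) $\varepsilon_1,\dots,\varepsilon_L$ are independent, or (b) $\mathbf y^{[l]}=f_l(\mathbf z_l)+\varepsilon_l$ for all $l$, and the joint law of the errors is arbitrary.
- (A3) $V_l:=\mathrm{Span}(\mathbf B_l)$ is the EDR space of $\mathbf y^{[l]}$, that is, no index is superfluous.

No smoothness or moment condition is imposed on the response. The relative position of two EDR spaces is described by

$$\mathbf R_{lm}:=\mathbf B_l'\Sigma\mathbf B_m,$$

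whose singular values are the cosines of their principal angles. Changing $\mathbf R_{lm}$ does not change the law of any pair $(\mathbf z_l,\mathbf y^{[l]})$.

Each marginal regression identifies $V_l$, but it may be computationally useless. For every $k$ there are links whose inverse moments of order less than $k$ carry no information. Low-degree and statistical query methods then need about $p^{k/2}$ observations (Damian, Pillaud-Vivien, Lee and Bruna, 2024). Since two such responses are observed on the same covariate, one may ask whether they are easier together.

We prove that they are, whatever the links. Under (A1)–(A3):

1. For every specification and almost every $\mathbf R_{12}$, the first two inverse moments of the joint response, used iteratively, recover $V_1+V_2$ (Theorem 1).
2. If each block has such a partner, all EDR spaces and the clusters can be estimated in polynomial time from $O(p)$ observations, without knowing the links, $\mu$ or $\Sigma$. The constants depend on the specification and on the $\mathbf R_{lm}$ (Theorem 2).
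3. For two even single index links with the same exponent and independent errors, we determine how small the index correlation can be before the gain disappears. The lower bound is for low-degree tests (Theorem 3).

Thus the information that makes a cluster easy to estimate may lie entirely in its dependence with the other clusters. Separating the clusters first discards it.

Section 2 reviews earlier work and Section 3 states the results. Section 4 gives examples showing the role of the assumptions, and Section 5 concludes. Proofs are collected in Appendix A.

## 2 Brief review of inverse regression and its computational limits

### 2.1 Univariate response

**Inverse moments.** SIR (Li, 1991) uses the first moment of $\mathbf x$ given $y$. Sliced average variance estimation (Cook and Weisberg, 1991) and principal Hessian directions (Li, 1992) use the second. That these moments reveal the whole EDR space is usually assumed, as a coverage condition.

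**Generative exponents.** Let $\mathrm{He}_m$ be the monic Hermite polynomials. The generative exponent of a single index model is the least $k\ge1$ with $\mathbb E(\mathrm{He}_k(z)\mid y)\neq0$. Damian et al. (2024) showed that it takes arbitrarily large values and governs the sample size $p^{\max(1,k/2)}$ of efficient estimation.

With several indices, one conditions on the directions already found. This leads to the generative leap exponent of Damian, Lee and Bruna (2025), who prove the corresponding upper and low-degree lower bounds. See also Troiani et al. (2024), Diakonikolas et al. (2025), and Latourelle-Vigeant and Misiakiewicz (2026), who allow general response spaces. These theories give the cost of a model once its exponent is known. The exponent is known to be at most two for particular classes, such as polynomial and piecewise linear links (Chen and Meka, 2020; Damian, Lee and Bruna, 2025).

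**Fragility of large exponents.** Cornacchia, Mikulincer and Mossel (2025) showed that a random shift of the covariate makes single index models easy. Damian, Lee and Bruna (2025) also consider the lowering of the exponent by generic linear maps of the index vector. These are the closest precedents, and the idea of deforming a hard model analytically comes from them. The deformation used here leaves every marginal regression as hard as it was. The difficulty is to show that no pair of links resists it, in any direction of either EDR space.

### 2.2 Multivariate response

**Marginal and joint approaches.** Aragon (1997) and Coudret et al. (2013) combine marginal SIR analyses. Their population SIR matrices vanish when all marginal exponents exceed one. Li, Aragon, Shedden and Agnan (2003), Li, Wen and Zhu (2008) and Zhu, Zhu and Wen (2010) use joint functions of the response. Tian (2026) exploits the diversity of the responses in a first-order Stein method.

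**Correlated signals.** Bardone and Goldt (2024) showed, in spiked cumulant models, that an easy direction accelerates the learning of a hard one when their latent variables are correlated. In our setting neither response has to be easy. We know of no earlier coverage result that holds for all pairs of links.

## 3 A joint inverse regression approach

We write $P_S$ for the orthogonal projector on a subspace $S$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 3.1 Population version

In this subsection $\mu=0$ and $\Sigma=\mathbf I$. Call a subspace $S\subset\mathbb R^p$ *blocking* if, with $Q=\mathbf I-P_S$,

$$\mathbb E(Q\mathbf x\mid\mathbf y,P_S\mathbf x)=0,\qquad \mathbb E(Q\mathbf x\mathbf x'Q\mid\mathbf y,P_S\mathbf x)=Q.\tag{2}$$

Once such an $S$ has been found, the first two inverse moments reveal nothing more. Let $\Omega$ be the open convex set of $K_1\times K_2$ matrices $\mathbf R$ with $\|\mathbf R\|<1$. The condition $\mathbf R_{12}\in\Omega$ means that $V_1\cap V_2=\{0\}$.

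**Theorem 1.** *Assume (A1)–(A3). There is a Lebesgue null set $\mathcal Z_{12}\subset\Omega$, depending only on the specification, such that if $\mathbf R_{12}\in\Omega\setminus\mathcal Z_{12}$, then every blocking subspace contains $V_1+V_2$.*

*If $K_1=K_2=1$, the set $\mathcal Z_{12}$ has no accumulation point in $(-1,1)$. If moreover the two blocks have the same link and the same error law, it does not meet $(0,1)$.*

In particular, for $L=2$ the joint model has generative leap exponent at most two, whatever the marginal exponents are.

The order two has a simple explanation. The score of the Gaussian law of $(\mathbf z_1,\mathbf z_2)$ with respect to $\mathbf R_{12}$ is a quadratic polynomial. If the law of $\mathbf y$ changes to first order with $\mathbf R_{12}$, some quadratic inverse moment is therefore informative.

However, two different links could occupy distant Hermite degrees and never interact, as the functions $\mathrm{He}_3$ and $\mathrm{He}_7$ do. The next lemma excludes this for bounded functions, and hence for conditional probabilities.

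**Lemma 1.** *Let $\alpha,\alpha^*:\mathbb R\to\mathbb R$ be bounded and measurable, neither being almost everywhere constant, and let $Z\sim\mathcal N(0,1)$. There are $m,m^*\ge1$ with $|m-m^*|\le1$ such that*

$$\mathbb E[\alpha(Z)\mathrm{He}_m(Z)]\ne0\quad\text{and}\quad\mathbb E[\alpha^*(Z)\mathrm{He}_{m^*}(Z)]\neq0.$$

Lemma 1 produces a first direction. Reaching all directions takes a further argument, because a blocking subspace could move with $\mathbf R_{12}$. We show that the part of it seen by each marginal regression takes only countably many values. See Appendices A.1 and A.2 for the proofs.

Theorem 1 applies to any two blocks $l,m$ and defines a null set $\mathcal Z_{lm}$. We shall use the following assumption of general position.

- (A4) For each $l$ there is $m\ne l$ with $\|\mathbf R_{lm}\|<1$ and $\mathbf R_{lm}\notin\mathcal Z_{lm}$.

Under (A4), every blocking subspace contains $V:=V_1+\dots+V_L$.

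### 3.2 Sample version

Let $(\mathbf x_i,\mathbf y_i)$, $i=1,\dots,n$, be independent observations, and let $K\ge\dim V$ be a known bound. Split the sample into batches $0,\dots,K+1$ of size $n_0=\lfloor n/(K+2)\rfloor$. Put $\tau=(p/n)^{1/4}$. For a positive semidefinite matrix $\mathbf M$, let $\Pi(\mathbf M)$ be the projector on its eigenvectors with eigenvalue above $\tau^2$, keeping at most the $K$ leading ones.

**Standardization step.** Compute the empirical mean $\hat\mu$ and covariance $\widehat\Sigma$ on batch $0$. Set $\hat{\mathbf x}_i=\widehat\Sigma^{-1/2}(\mathbf x_i-\hat\mu)$.

**Joint step.** For a projector $P$, write $\Delta_{ij}=P(\hat{\mathbf x}_i-\hat{\mathbf x}_j)$ and

$$\widehat{\mathbf M}(P)=\frac1{n_0^2}\sum_{i,j}e^{-(|\Delta_{ij}|^2+|\mathbf y_i-\mathbf y_j|^2)/2}\left[\hat{\mathbf x}_i\hat{\mathbf x}_j'+(\hat{\mathbf x}_i\hat{\mathbf x}_i'-\mathbf I)(\hat{\mathbf x}_j\hat{\mathbf x}_j'-\mathbf I)\right].$$

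Start from $\widehat P_0=0$. For $s=1,\dots,K$, set $\widehat P_s=\Pi(\widehat{\mathbf M}(\widehat P_{s-1}))$, where the sum runs over batch $s$.

**Marginal step.** For $J\subset\{1,\dots,q\}$, let $V^J$ be the EDR space of the subvector $\mathbf y^J$. On the last batch, with $P=\widehat P_K$, compute

$$\widehat{\mathbf M}^J(P)=\frac1{n_0^2}\sum_{i,j}e^{-(|\Delta_{ij}|^2+|\mathbf y^J_i-\mathbf y^J_j|^2)/2}\left[(\hat{\mathbf x}_i+\Delta_{ij})(\hat{\mathbf x}_j-\Delta_{ij})'+P\right].$$

Set $\widehat P^J=\Pi(\widehat{\mathbf M}^J(\widehat P_K))$ and $\widehat V^J=\widehat\Sigma^{-1/2}\mathrm{Range}(\widehat P^J)$.

**Clustering step.** Put components $j$ and $j^*$ together when $\|\widehat P^{\{j\}}-\widehat P^{\{j^*\}}\|\le\tau$.

Treating all $q$ components takes $O((K+q)n^2p)$ operations for $n\ge p$, counting a spectral decomposition as $O(p^3)$. The joint step is a second-order variant of the kernel statistic of Damian, Lee and Bruna (2025). The marginal step adapts the Fourier method of Zhu and Zeng (2006). What Theorem 1 adds is that the procedure succeeds for all links.

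### 3.3 A convergence result

Let $d(S,S^*)=\|P_{\Sigma^{1/2}S}-P_{\Sigma^{1/2}S^*}\|$.

**Theorem 2.** *Assume (A1)–(A4). There are $C,c>0$, depending only on the specification, the matrices $\mathbf R_{lm}$ and $K$, with the following property. If $n\ge Cp$ and $p\le u\le c\sqrt{np}$, then with probability at least $1-Ce^{-u}$:*

*(i) for all $J$, $\dim\widehat V^J=\dim V^J$ and $d(\widehat V^J,V^J)\le C\sqrt{u/n}$;*

*(ii) two components are put together if and only if they have the same EDR space.*

Appendix A.3 contains the proof. For $C$ large the choice $u=p$ is allowed. It gives the rate $\sqrt{p/n}$, which is that of linear regression.

### 3.4 Discussion on the angle between the EDR spaces

The constants of Theorem 2 can blow up as the spaces become orthogonal. We quantify this for symmetric dependence, the classical case in which SIR fails.

Let $\mathbf x\sim\mathcal N_p(0,\mathbf I)$, and let $y^{(1)},y^{(2)}$ be scalar responses with independent errors and indices $z_l=\beta_l'\mathbf x$, where $|\beta_l|=1$ and $\beta_1'\beta_2=\rho$. Assume that both links are *even*, meaning that the law of $y^{(l)}$ is the same given $z_l=z$ and given $z_l=-z$. Assume also that both have generative exponent $k\ge4$. The links are treated as known here, and $\rho$ may depend on $p$.

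Fix bounded functions $h_l$ with $\mathbb Eh_l(y^{(l)})=0$ and $\mathbb E[h_l(y^{(l)})\mathrm{He}_k(z_l)]\neq0$. The centered sign of $\mathbb E(\mathrm{He}_k(z_l)\mid y^{(l)})$ is one choice. Let $\widehat{\mathbf H}$ be the average, over half of the sample, of

$$h_1(y_i^{(1)})\,h_2(y_i^{(2)})\,(\mathbf x_i\mathbf x_i'-\mathbf I).$$

Let $\widehat P$ project on its two leading singular vectors. Let $\hat\beta_l$ be the leading eigenvector of $\widehat{\mathbf M}^{\{l\}}(\widehat P)$, computed on the other half with $\hat{\mathbf x}_i=\mathbf x_i$.

For the lower bound, let $\mathbb P$ be the law of the sample when $(\beta_1,\beta_2)$ is uniform among pairs with inner product $\rho$. Let $\mathbb Q$ be the law under which $\mathbf x$ and $\mathbf y$ keep their distributions but are independent. Define

$$\mathrm{Adv}_D=\sup_F\ \mathbb E_{\mathbb P}F\big/(\mathbb E_{\mathbb Q}F^2)^{1/2},$$

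where $F$ ranges over the nonzero polynomials of degree at most $D$ in the covariates, whose coefficients are arbitrary square integrable functions of the responses.

**Theorem 3.** *In this setting there are $\rho_0,C,c>0$, depending only on the specification and the $h_l$, such that the following holds for $0<\rho\le\rho_0$.*

*(i) If $n\ge Cp\rho^{-2(k-1)}$, then with probability at least $1-Ce^{-p}$,*

$$\sin\angle(\hat\beta_l,\beta_l)\le C\rho^{-(k-1)}\sqrt{p/n},\qquad l=1,2.$$

*Moreover, thresholding $\|\widehat{\mathbf H}\|$ tests $\mathbb P$ against $\mathbb Q$ with error at most $Ce^{-p}$.*

*(ii) For all $n$ and $1\le D\le cp$,*

$$\mathrm{Adv}_D^2\le\exp\left\{Cn\left(\rho^{2(k-1)}\frac Dp+\Big(\frac Dp\Big)^{k/2}\right)\right\}.$$

The proof is in Appendix A.4. A single response can be handled with $O(p^{k/2})$ observations at any fixed accuracy (Damian, Lee and Bruna, 2025). Together with (i), this shows that a constant multiple of

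$$n_\star=\min\left(p^{k/2},\ p\,\rho^{-2(k-1)}\right)$$

observations suffices.

Conversely, (ii) gives $\mathrm{Adv}_D\to1$ when $D\le(\log p)^2$ and $n\le n_\star/(\log p)^{k+1}$. This is the usual low-degree evidence of hardness (Kunisky, Wein and Bandeira, 2019). It is not a bound against all polynomial-time algorithms. In this sense the second response starts to help at $\rho=p^{-(k-2)/(4k-4)}$, up to logarithmic factors, which is $p^{-1/6}$ for $k=4$.

## 4 Three examples

**Two parities.** Let $y^{(l)}$ be the sign of the product of the $K_l$ coordinates of $\mathbf z_l$. Its generative leap exponent is $K_l$ (Damian, Lee and Bruna, 2025). For $K_1=10$ and $K_2=20$, low-degree methods need about $p^5$ and $p^{10}$ observations for the separate problems. By Theorem 2, $O(p)$ observations of the pair suffice for almost every fixed $\mathbf R_{12}$.

**Exceptional angles exist.** Fix $\rho\in(-1,1)$ and $k\ge2$, and let $z_1,z_2$ have correlation $\rho$. Choose a nonzero $\psi$ with $|\psi|\le1$ that is orthogonal, for the Gaussian measure, to the polynomials of degree at most $k$. Then choose a nonzero $\varphi$ with $|\varphi|\le1$ that is orthogonal to these polynomials and to the functions $z_1^a\,\mathbb E(z_2^b\psi(z_2)\mid z_1)$, $a+b\le k$. Both choices involve finitely many linear constraints.

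Take conditionally independent signs $y^{(1)},y^{(2)}$ with conditional means $\varphi(z_1),\psi(z_2)$. All joint inverse moments of order at most $k$ are then those of the Gaussian law, so $\{0\}$ is blocking. Hence "almost every" cannot be replaced by "every" in Theorem 1.

**Assumption (A2) cannot be dropped.** Keep $\varphi$ and $\psi$. Let a hidden fair coin select one response to be drawn as above, the other being an independent fair sign. Then

$$\Pr(\mathbf y=(s_1,s_2)\mid\mathbf x)=\tfrac14\left(1+\tfrac12s_1\varphi(z_1)+\tfrac12s_2\psi(z_2)\right),$$

and $\{0\}$ is blocking for every value of the correlation.

## 5 Concluding remarks

For a Gaussian covariate and errors satisfying (A2), the hierarchy of generative exponents collapses as soon as two responses have EDR spaces in general position. When marginal inverse moments are weak, this suggests analyzing the whole response first and clustering its components afterwards.

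Several questions remain. The constants of Theorem 2 are not explicit, and we have not studied the procedure numerically. Theorem 1 does not cover two EDR spaces with a common direction. The proofs also use the Gaussian law in an essential way, and we do not know whether elliptical symmetry would suffice.

## A Proofs

For a bounded function $\varphi$ on $\mathbb R^r$, write $\tilde\varphi(u)=\mathbb E\varphi(u+Z)$ with $Z\sim\mathcal N_r(0,\mathbf I)$. The function $\tilde\varphi$ is entire and determines $\varphi$ almost everywhere. We write $D_a$ for the derivative in direction $a$. Thus $D_a\tilde\varphi\equiv0$ if and only if $\varphi$ is almost everywhere a function of the projection on $a^\perp$.

### A.1 Proof of Lemma 1

Put $\alpha_m=\mathbb E[\alpha(Z)\mathrm{He}_m(Z)]=\tilde\alpha^{(m)}(0)$. We first represent these numbers as moments.

For complex $w$ we have $|\tilde\alpha(w)|\le\|\alpha\|_\infty e^{(\mathrm{Im}\,w)^2/2}$. The nonzero entire function $A(w)=(\tilde\alpha(w)-\tilde\alpha(0))/w$ therefore satisfies

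$$|A(w)|\le Ce^{(\mathrm{Im}\,w)^2/2}/(1+|w|).$$

So $A$ is square integrable on horizontal lines, uniformly in each strip. The Paley–Wiener theorem for a strip and Plancherel's identity give a nonzero function $\chi$ with

$$A(w)=\int e^{\mathrm iwt}\chi(t)\,dt,\qquad \int|\chi(t)|^2e^{-2bt}dt\le Ce^{b^2}\quad\text{for all }b\in\mathbb R.$$

Taking $b=\pm j$ gives $\int_{j\le|t|\le j+1}|\chi|^2\le Ce^{-j^2}$. Hence $\int|\chi|e^{t^2/4}dt<\infty$. Differentiating at $0$,

$$\mathrm i^j\int t^j\chi(t)\,dt=\frac{\alpha_{j+1}}{j+1}.$$

Choose $\epsilon\in\{0,1\}$ such that $U(t)=t^\epsilon(\chi(t)+(-1)^\epsilon\chi(-t))$ is nonzero on $(0,\infty)$. Then $\int_0^\infty|U|e^{t^2/8}dt<\infty$, and $\int_0^\infty t^{2j}U\,dt$ is a nonzero multiple of $\alpha_{2j+\epsilon+1}$. Define $U^*$ and $\epsilon^*$ from $\alpha^*$ in the same way.

Suppose the lemma fails. Then $\alpha_{2j+\epsilon+1}\,\alpha^*_{2j+\epsilon^*+1}=0$ for every $j\ge0$. The function

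$$\lambda\mapsto\int_0^\infty\!\!\int_0^\infty\cos(\lambda ts)\,U(t)U^*(s)\,dt\,ds$$

is analytic for $|\mathrm{Im}\,\lambda|<1/4$, because $ts/4\le(t^2+s^2)/8$. All its derivatives at $0$ vanish, so it vanishes on $\mathbb R$. This is the classical argument for moment determinacy under exponential tails.

By uniqueness of the cosine transform, the image of the complex measure $U(t)U^*(s)\,dt\,ds$ under $(t,s)\mapsto ts$ is zero. Therefore

$$\int_0^\infty t^\zeta U(t)\,dt\cdot\int_0^\infty s^\zeta U^*(s)\,ds=0\qquad(\mathrm{Re}\,\zeta>0).$$

Both factors are analytic in this half-plane, so one of them is identically zero. Uniqueness of the Mellin transform gives $U=0$ or $U^*=0$, a contradiction. $\square$

### A.2 Proof of Theorem 1

Write $\mathbf R=\mathbf R_{12}\in\Omega$, $\mathbf B=[\mathbf B_1,\mathbf B_2]$ and

$$\Gamma=\mathbf B'\mathbf B=\begin{pmatrix}\mathbf I&\mathbf R\\\mathbf R'&\mathbf I\end{pmatrix}.$$

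Vectors of $\mathbb R^{K_1}\times\mathbb R^{K_2}$ are written $v=(v_1,v_2)$. Let $\mathcal Z_{12}$ be the set of $\mathbf R\in\Omega$ for which the conclusion fails for some $p$ and some matrices $\mathbf B_l$.

**Step 1: test functions.** Under (A2)(a), let $\mathcal F_l$ consist of the functions $z\mapsto\mathbb Eh(f_l(z,\varepsilon_l))$ with $h$ bounded.

Under (A2)(b), choose $t_0>0$ such that the characteristic function of $(\varepsilon_1,\varepsilon_2)$ has no zero in the ball of radius $2t_0$. Let $\mathcal F_l$ consist of $\cos(t'f_l)$ and $\sin(t'f_l)$ for $|t|\le t_0$.

In both cases $1\in\mathcal F_l$, and two properties hold.

- (F1) For $\varphi\in\mathcal F_1$ and $\psi\in\mathcal F_2$, there is a bounded $h$ with $\mathbb E(h(\mathbf y)\mid\mathbf x)=\varphi(\mathbf z_1)\psi(\mathbf z_2)$.
- (F2) The vectors $\nabla\tilde\varphi(u)$, for $\varphi\in\mathcal F_l$ and $u\in\mathbb R^{K_l}$, span $\mathbb R^{K_l}$.

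Property (F1) is clear in case (a). In case (b), divide $\exp(\pm\mathrm it_1'\mathbf y^{[1]}\pm\mathrm it_2'\mathbf y^{[2]})$ by the characteristic function of the errors and take linear combinations. If (F2) failed, all functions of $\mathcal F_l$ would be invariant along some $a\ne0$. Countably many of them determine the conditional law of $\mathbf y^{[l]}$, so this would contradict (A3).

For $\varphi\in\mathcal F_1$ and $\psi\in\mathcal F_2$ define

$$g(v;\mathbf R)=\mathbb E[\varphi(\mathbf z_1+v_1)\psi(\mathbf z_2+v_2)],\qquad(\mathbf z_1,\mathbf z_2)\sim\mathcal N(0,\Gamma).$$

This is the integral of a bounded function against a nondegenerate Gaussian density, so it is real-analytic in $(v,\mathbf R)$. Plackett's (1954) identity for the Gaussian density gives $\partial g/\partial R_{ij}=\partial^2g/\partial v_{1i}\partial v_{2j}$. Hence, for unit vectors $a$ and $b$,

$$\partial_\rho^j\,g(v;\rho ab')\big|_{\rho=0}=D_a^j\tilde\varphi(v_1)\,D_b^j\tilde\psi(v_2).\tag{3}$$

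**Step 2: consequences of blocking.** Let $S$ be blocking. With $h$ as in (F1), put

$$G_h(w)=\mathbb E\big[h(\mathbf y)e^{w'\mathbf x-w'w/2}\big]=g(\mathbf B'w;\mathbf R).$$

Its gradient and Hessian are obtained by inserting $\mathbf x-w$ and $(\mathbf x-w)(\mathbf x-w)'-\mathbf I$ in the expectation. For $w\in S$ the exponential is a function of $P_S\mathbf x$, so (2) gives $Q\nabla G_h(w)=0$ and $Q\nabla^2G_h(w)=0$.

Let $T=\{v:\mathbf Bv\in S\}$. Since $\mathbf B'$ is onto,

$$\nabla g(\mathbf B'w;\mathbf R)\in T,\qquad\mathrm{Range}\,\nabla^2g(\mathbf B'w;\mathbf R)\subset T\qquad(w\in S).\tag{4}$$

Put $U_l=\mathbf B_l'S$ and

$$E_l=\mathrm{Span}\{\nabla\tilde\varphi(u):\varphi\in\mathcal F_l,\ u\in U_l\}.$$

Taking one of the two test functions equal to $1$ in (4) shows that $E_1\times E_2\subset T$. Since $\mathbf B'\mathbf Bv=\Gamma v$, we also have

$$\nabla\tilde\varphi((\Gamma v)_l)\in E_l\qquad(v\in T,\ \varphi\in\mathcal F_l).\tag{5}$$

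If $E_l=\mathbb R^{K_l}$ for both $l$, then $S\supset V_1+V_2$, as required.

Call a subspace $E\subset\mathbb R^{K_l}$ *stationary* if

$$\mathrm{Span}\{\nabla\tilde\varphi(u):\varphi\in\mathcal F_l,\ u\in E\}=E$$

and $\mathrm{Range}\,\nabla^2\tilde\varphi(u)\subset E$ for all $\varphi\in\mathcal F_l$ and $u\in E$. We claim that $E_l$ is stationary.

First, $\mathbf B_lE_l\subset S$ gives $E_l\subset U_l$. On $U_l$ the gradient of $\tilde\varphi$ lies in $E_l$, so $\tilde\varphi(u)=\tilde\varphi(P_{E_l}u)$ there. Differentiating along $E_l$ gives $\nabla\tilde\varphi(u)=\nabla\tilde\varphi(P_{E_l}u)$ for $u\in U_l$. This proves the first condition.

Next, let $H=\nabla^2\tilde\varphi(u)$ with $u\in U_l$. By (4), $\mathbf B_l\mathrm{Range}(H)\subset S$, so $\mathrm{Range}(H)\subset U_l$. As $H$ is symmetric, it vanishes on $U_l^\perp$. Differentiating $\nabla\tilde\varphi\in E_l$ along $U_l$ gives $HU_l\subset E_l$. This proves the second condition.

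**Step 3: there are only countably many stationary subspaces.** Let $E\neq\{0\}$ be stationary. Choose $\varphi_i\in\mathcal F_l$ and $u_i\in E$ such that the vectors $\nabla\tilde\varphi_i(u_i)$ form a basis of $E$. Let $E^*$ be stationary, of the same dimension, with $\delta=\|P_E-P_{E^*}\|\le1/2$.

The map $P_E:E^*\to E$ is bijective. So there are $u_i^*\in E^*$ with $u_i^*-u_i\in E^\perp$ and $|u_i^*-u_i|\le2\delta|u_i|$. The Hessian $\nabla^2\tilde\varphi_i(u_i)$ vanishes on $E^\perp$, and Taylor's formula gives

$$\nabla\tilde\varphi_i(u_i)=\nabla\tilde\varphi_i(u_i^*)+O(\delta^2),\qquad\nabla\tilde\varphi_i(u_i^*)\in E^*.$$

Since the dimensions agree,

$$\delta=\|(\mathbf I-P_{E^*})P_E\|\le C_E\,\delta^2,$$

with $C_E$ independent of $E^*$. Thus $\delta=0$ or $\delta\ge1/C_E$. The stationary subspaces form a discrete subset of each Grassmannian, and such a subset is countable.

**Step 4: each proper pair occurs on a null set.** Fix stationary subspaces $E_1,E_2$, not both full. Let $\mathcal Z(E_1,E_2)$ be the set of $\mathbf R$ for which some blocking subspace yields this pair. We construct a nonzero real-analytic function on $\Omega$ that vanishes on $\mathcal Z(E_1,E_2)$.

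*Case 1: one space is full, say $E_2=\mathbb R^{K_2}$.* By (F2) there are $\varphi$, $u$ and $a\perp E_1$ with $D_a\tilde\varphi(u)\ne0$. Fix $b\in\mathbb R^{K_2}$ with $|b|>|u|$. Since $(0,b)\in T$, (5) shows that $\mathbf R\mapsto D_a\tilde\varphi(\mathbf Rb)$ vanishes on $\mathcal Z(E_1,E_2)$. It does not vanish at $ub'/|b|^2\in\Omega$.

*Case 2: both $N_l=E_l^\perp$ are nonzero.* By (F2) there are $\varphi\in\mathcal F_1$ and $e_1\in E_1$ such that $\tilde\varphi$ is not constant on $e_1+N_1$. Choose $\psi\in\mathcal F_2$ and $e_2\in E_2$ in the same way. Put $e=(e_1,e_2)$ and $N=N_1\times N_2$. Define homogeneous polynomials of degree $j$ on $N_1$ and $N_2$ by

$$\Phi_j(a)=D_a^j\tilde\varphi(e_1),\qquad\Psi_j(b)=D_b^j\tilde\psi(e_2).$$

For some unit vector $a_0\in N_1$, the function $t\mapsto\tilde\varphi(e_1+ta_0)$ is not constant. It equals $\tilde\alpha$ for the bounded function $\alpha(s)=\mathbb E\varphi(e_1+sa_0+P_{a_0^\perp}Z)$. The same holds for $\psi$. Lemma 1 thus gives $m,m^*\ge1$ with $|m-m^*|\le1$, $\Phi_m\not\equiv0$ and $\Psi_{m^*}\not\equiv0$.

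Set $\iota=1$ if $m=m^*$ and $\iota=0$ otherwise. For a unit vector $b\in N_2$ define the analytic map

$$v_b(\mathbf R)=P_N\big(\nabla D_{(0,b)}^{\,\iota}\,g\big)(\Gamma e;\mathbf R).$$

If $\mathbf R\in\mathcal Z(E_1,E_2)$, then $v_b(\mathbf R)\in T$. This follows from (4) at $w=\mathbf Be$ and from $E_1\times E_2\subset T$.

Now let $\mathbf R=\rho ab'$ with a unit vector $a\in N_1$. Then $\Gamma e=e$. By (3), the $j$th derivative of $v_b(\rho ab')$ at $\rho=0$ is

$$c_j(a,b)=\left(\frac{\Psi_{j+\iota}(b)\,\nabla\Phi_{j+1}(a)}{j+1},\ \frac{\Phi_j(a)\,\nabla\Psi_{j+\iota+1}(b)}{j+\iota+1}\right).$$

Some $c_j$ is not identically zero: take $j=m-1$ if $m=m^*$, and $j=\min(m,m^*)$ otherwise. From now on, $j$ is the smallest index with $c_j\not\equiv0$.

Suppose that the first component of $c_j$ is not identically zero. Choose $b$ with $\Psi_{j+\iota}(b)\ne0$, and let $a$ maximize $|\Phi_{j+1}|$ on the unit sphere of $N_1$. At this maximizer,

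$$\nabla\Phi_{j+1}(a)=(j+1)\Phi_{j+1}(a)\,a\neq0.$$

So the first component of $c_j(a,b)$ is $\gamma a$ with $\gamma\ne0$. For $s\in\mathbb R$ put

$$F_s(\mathbf R)=D_a\tilde\varphi\Big(\big(\Gamma(e+s\,v_b(\mathbf R))\big)_1\Big).$$

Each $F_s$ is analytic on $\Omega$. It vanishes on $\mathcal Z(E_1,E_2)$ by (5), because $a\perp E_1$.

Assume that every $F_s$ is identically zero. Take $\mathbf R=\rho ab'$ and $s=t\,j!\,\rho^{-j}$, and let $\rho\to0$. By the minimality of $j$, we obtain $D_a\tilde\varphi(e_1+t\gamma a)=0$ for all $t$. This contradicts $\Phi_{j+1}(a)\ne0$. Hence some $F_s$ is nonzero.

If only the second component of $c_j$ is nonzero, choose $a$ with $\Phi_j(a)\ne0$ and let $b$ maximize $|\Psi_{j+\iota+1}|$. The same argument applies to $D_b\tilde\psi$, evaluated at the second component of $\Gamma(e+sv_b(\mathbf R))$.

**Step 5: conclusion.** The zero set of a nonzero analytic function on the connected open set $\Omega$ is null. By Steps 2–4, $\mathcal Z_{12}$ lies in a countable union of such sets.

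If $K_1=K_2=1$, there are at most three pairs $(E_1,E_2)$ to consider, and each zero set has no accumulation point in $(-1,1)$.

Suppose in addition that the two blocks have the same link and error law, and let $\mathbf R=\rho\in(0,1)$. Take $\varphi=\psi$ nonconstant. Mehler's formula gives

$$g(0;\rho)=\sum_{j\ge0}\rho^j\,\tilde\varphi^{(j)}(0)^2/j!,$$

so $\partial_1\partial_2g(0;\rho)=\partial_\rho g(0;\rho)>0$. By (4), $T\neq\{0\}$. As $\Gamma$ is invertible, one of the $U_l$ is $\mathbb R$, say $U_1$. Then $E_1=\mathbb R$ by (F2), so $(1,0)\in T$ and $\rho\in U_2$. Hence $E_2=\mathbb R$ as well, and $\rho\notin\mathcal Z_{12}$. $\square$

### A.3 Proof of Theorem 2

An invertible affine change of the covariate multiplies all the $\hat{\mathbf x}_i$ by one orthogonal matrix, and the estimated spaces transform in the same way as the true ones. We may thus take $\mu=0$ and $\Sigma=\mathbf I$. Put $\eta=\sqrt{u/n}$, so that $\eta\le\sqrt c\,\tau$.

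**Population matrices.** Let $\theta=(\omega,t)$ be a standard Gaussian vector of the appropriate dimension. Define

$$a(P,\theta)=\mathbb E\Big(e^{\mathrm i(\omega'P\mathbf x+t'\mathbf y)}\,[\mathbf x,\ \mathbf x\mathbf x'-\mathbf I]\Big),$$

$$a^J(P,\theta)=\mathbb E\Big(e^{\mathrm i(\omega'P\mathbf x+t'\mathbf y^J)}(\mathbf x-\mathrm iP\omega)\Big).$$

Let $A(P)$ be the operator $F\mapsto\mathbb E_\theta[a(P,\theta)F(\theta)]$ from $L^2(\theta;\mathbb C^{p+1})$ to $\mathbb C^p$. The norm of an operator of this form is at most $(\mathbb E_\theta\|a\|^2)^{1/2}$.

The matrix $\mathbf M(P)=A(P)A(P)^*$ is real, by the symmetry $\theta\mapsto-\theta$. By continuity in $\theta$, its kernel consists of the vectors $v$ with $v'a(P,\theta)=0$ for all $\theta$. Define $A^J$ and $\mathbf M^J$ in the same way.

Replacing expectations by batch averages and $\mathbf x$ by $\hat{\mathbf x}$ gives operators $\widehat A$ and $\widehat A^J$. Gaussian integration in $\theta$ shows that $\widehat{\mathbf M}=\widehat A\widehat A^*$ and $\widehat{\mathbf M}^J=\widehat A^J(\widehat A^J)^*$.

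**Population joint step.** Let $S_0=\{0\}$ and $S_s=\mathrm{Range}\,\mathbf M(P_{S_{s-1}})$. Three facts follow.

- $S_s\subset V$, by induction, since $P_{V^\perp}\mathbf x$ is independent of $(P_V\mathbf x,\mathbf y)$.
- $S_s\supset S_{s-1}$, since for $t=0$ the first column of $a$ is $\mathrm iP\omega\,e^{-|P\omega|^2/2}$.
- If $S_s=S_{s-1}$, then $S_s=V$. Indeed, $(\mathbf I-P)a(P,\theta)=0$ for all $\theta$, with $P=P_{S_s}$. Uniqueness of Fourier transforms gives (2), and Theorem 1 applies under (A4).

Hence $S_K=V$.

**Population marginal step.** Let $h_t(\mathbf y)=e^{\mathrm it'\mathbf y^J}$, and let $G_{h_t}$ be defined by the expectation in Step 2 of Appendix A.2. Then

$$a^J(P_V,\theta)=e^{-|P_V\omega|^2/2}\,\nabla G_{h_t}(\mathrm iP_V\omega).$$

The entire function $G_{h_t}$ is the Gaussian smoothing of $\mathbb E(h_t(\mathbf y)\mid\mathbf x=\cdot)$, and it depends only on $P_Vw$. So $v\in\ker\mathbf M^J(P_V)$ if and only if $D_vG_{h_t}\equiv0$ for all $t$. This says that the conditional law of $\mathbf y^J$ is invariant along $v$. Therefore $\mathrm{Range}\,\mathbf M^J(P_V)=V^J$.

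Let $\sigma>0$ be the smallest nonzero singular value among the finitely many operators $A(P_{S_s})$ and $A^J(P_V)$. They are supported on $V$. The law of $(P_V\mathbf x,\mathbf y)$ is determined, up to an isometry of $V$, by the specification and the $\mathbf R_{lm}$. Thus $\sigma$ does not depend on $p$.

**One empirical step.** With probability at least $1-Ce^{-u}$, batch $0$ gives $\hat{\mathbf x}=\mathbf x+\mathbf D\mathbf x+\delta$ with $\|\mathbf D\|+|\delta|\le C\eta$ (Vershynin, 2018, Chapter 4). Condition on such a batch and on the other batches already used. Let $P$ and $\widehat P$ be fixed projectors of rank at most $K$. We claim that, with probability at least $1-e^{-u}$,

$$\|\widehat A(\widehat P)-A(P)\|\le C\big(\eta+\|\widehat P-P\|\big).\tag{6}$$

Fix $\theta$. The exponential weights have modulus one. Each bilinear form of a summand, taken on unit vectors, is thus sub-exponential with bounded norm. By Bernstein's inequality and $1/4$-nets of the unit spheres, $\|\hat a-\mathbb E\hat a\|$ exceeds

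$$C\left(\sqrt{(p+r)/n_0}+(p+r)/n_0\right)$$

with probability at most $2e^{-r}$, for every $r\ge0$. Its $L^u$ norm is therefore at most $C\eta$. Since $u\ge p\ge2$, Minkowski's and Markov's inequalities give $(\mathbb E_\theta\|\hat a-\mathbb E\hat a\|^2)^{1/2}\le C\eta$ with probability at least $1-e^{-u}$.

For the bias, $|e^{\mathrm ir}-e^{\mathrm ir^*}|\le|r-r^*|$ and the Cauchy–Schwarz inequality give

$$\|\mathbb E\hat a(\widehat P,\theta)-a(P,\theta)\|\le C\big(|(\widehat P-P)\omega|+\eta|\widehat P\omega|+\eta\big).$$

We have $\mathbb E|(\widehat P-P)\omega|^2\le2K\|\widehat P-P\|^2$ and $\mathbb E|\widehat P\omega|^2\le K$. This proves (6).

For $A^J$, both bounds hold with an extra factor $1+|P\omega|+|\widehat P\omega|$, whose moments depend only on $K$. So (6) holds for $A^J$ too.

**Induction.** Suppose that $A$ has rank at most $K$, that its nonzero singular values are at least $\sigma$, and that $\|\widehat A-A\|\le\epsilon<\tau<\sigma/2$. By Weyl's inequality, $\widehat A$ has exactly $\mathrm{rank}(A)$ singular values above $\tau$. They are at least $\sigma-\epsilon$, which gives

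$$\|\Pi(\widehat A\widehat A^*)-P_{\mathrm{Range}(A)}\|\le\epsilon/(\sigma-\epsilon)\le2\epsilon/\sigma.\tag{7}$$

Apply (6) and (7) for $s=1,\dots,K$, and then for each $J$. The resulting errors are at most $C_1\eta$, with $C_1$ depending only on $K$ and $\sigma$. Take $c$ small enough that $C_1\eta<\tau/4$, and $n/p$ large enough that $\tau<\sigma/2$. All applications of (7) are then valid.

With probability at least $1-Ce^{-u}$, all ranks are thus correct and $\|\widehat P^J-P_{V^J}\|\le C_1\eta$. Multiplication by $\widehat\Sigma^{-1/2}=\mathbf I+\mathbf D$ moves each space by $O(\eta)$. This proves (i).

For (ii), take $n/p$ so large that $2\tau$ is less than the smallest nonzero distance between the spaces $V^{\{j\}}$. $\square$

### A.4 Proof of Theorem 3

**Part (i).** Put $\alpha_{l,j}=\mathbb E[h_l(y^{(l)})\mathrm{He}_j(z_l)]$, which vanishes for $j<k$. Let $g$ be built from the conditional means of $h_1$ and $h_2$, and let $\mathbf B=[\beta_1,\beta_2]$. Then $\mathbb E\widehat{\mathbf H}=\mathbf B\,\nabla^2g(0;\rho)\,\mathbf B'$, and (3) gives

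$$\partial_1\partial_2g(0;\rho)=\frac{\alpha_{1,k}\alpha_{2,k}}{(k-1)!}\rho^{k-1}+O(\rho^k),\qquad\partial_l^2g(0;\rho)=O(\rho^k).$$

For $\rho_0$ small, $\mathbb E\widehat{\mathbf H}$ therefore has range $V$ and two singular values at least $c\rho^{k-1}$. Under $\mathbb Q$, $\mathbb E\widehat{\mathbf H}=0$.

In both cases the net argument above gives $\|\widehat{\mathbf H}-\mathbb E\widehat{\mathbf H}\|\le C\sqrt{p/n}$ with probability at least $1-2e^{-p}$. This proves the testing claim. As in (7), it also gives $\|\widehat P-P_V\|\le C\rho^{1-k}\sqrt{p/n}$.

The operator $A^{\{l\}}(P_V)$ has range $\mathrm{Span}(\beta_l)$. Its nonzero singular value does not depend on $p$ or $\rho$, since the law of $(P_V\mathbf x,y^{(l)})$ is fixed up to an isometry of the plane $V$. Inequality (6) for this operator, with $u=p$, finishes the proof.

**Part (ii).** Take $\rho_0\le1/4$. Write $\beta_l=\mathbf Wb_l$, where $\mathbf W$ is a uniform $p\times2$ orthonormal frame and $b_1,b_2$ are fixed unit vectors of $\mathbb R^2$ with $b_1'b_2=\rho$. With $\xi=\mathbf W'\mathbf x$, the law of $(\xi,\mathbf y)$ does not depend on $\mathbf W$.

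Let $\mathbf h_m$ be the normalized Hermite tensor of order $m$, and put

$$\zeta_m(\mathbf y)=\mathbb E(\mathbf h_m(\xi)\mid\mathbf y),\qquad\lambda_m^2=\mathbb E|\zeta_m|^2.$$

Then $\mathbb E(\mathbf h_m(\mathbf x)\mid\mathbf y,\mathbf W)=\mathbf W^{\otimes m}\zeta_m(\mathbf y)$. Expand $F$ in Hermite tensors and apply the Cauchy–Schwarz inequality. With $\mathbf W_*$ an independent copy of $\mathbf W$, this standard computation gives

$$\mathrm{Adv}_D^2\le\sum_{m_1+\dots+m_n\le D}\mathbb E_{\mathbf W,\mathbf W_*}\prod_{i=1}^n\mathbb E_{\mathbf y}\big\langle\zeta_{m_i},(\mathbf W'\mathbf W_*)^{\otimes m_i}\zeta_{m_i}\big\rangle.$$

Each entry of $\mathbf W'\mathbf W_*$ is distributed as a coordinate of a uniform unit vector. So $\mathbb E\|\mathbf W'\mathbf W_*\|^j\le s^j$ for $j\le D$, where $s=\sqrt{C_0D/p}$ and $C_0$ is an absolute constant. For $c$ small we have $s\le1/2$. Hence

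$$\mathrm{Adv}_D^2\le\Big(1+\sum_{m\ge1}\lambda_m^2s^m\Big)^n.\tag{8}$$

Evenness gives $\lambda_m=0$ for odd $m$. Also $\lambda_m^2\le\mathbb E|\mathbf h_m(\xi)|^2=m+1$, so the terms with $m\ge k$ sum to at most $Cs^k$. We now show that

$$\lambda_m\le C\rho^{\,k-m/2}\qquad(2\le m<k,\ m\text{ even}).\tag{9}$$

Let $\pi_\rho$ be the density of $(z_1,z_2)$. For $a+b=m$, put $H_{ab}=(-1)^m\partial_1^a\partial_2^b\pi_\rho/\pi_\rho$. These are the coordinates of $\sqrt{m!}\,\mathbf h_m(\xi)$ along the dual basis of $(b_1,b_2)$, which is uniformly well conditioned. It is thus enough to bound $\mathbb E(H_{ab}\mid\mathbf y)$ in $L^2$.

Let $\mathbb E^\circ$ denote expectation in the model with $\rho=0$, and let $\nu_{l,j}=\mathbb E(\mathrm{He}_j(z_l)\mid y^{(l)})$. Mehler's formula and the independence of the errors give

$$N_{ab}:=\mathbb E^\circ\Big(H_{ab}\frac{\pi_\rho}{\pi_0}\,\Big|\,\mathbf y\Big)=\sum_{j\ge0}\frac{\rho^j}{j!}\,\nu_{1,j+a}\,\nu_{2,j+b}.$$

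The function $N_{00}=\mathbb E^\circ(\pi_\rho/\pi_0\mid\mathbf y)$ is the density of the law of $\mathbf y$ with respect to its law at $\rho=0$. By Bayes' formula and the Cauchy–Schwarz inequality,

$$\mathbb E\big[\mathbb E(H_{ab}\mid\mathbf y)^2\big]=\mathbb E^\circ\frac{N_{ab}^2}{N_{00}}\le(\mathbb E^\circ N_{ab}^4)^{1/2}(\mathbb E^\circ N_{00}^{-2})^{1/2}.$$

Jensen's inequality gives $\mathbb E^\circ N_{00}^{-2}\le\int\pi_0^3/\pi_\rho^2$, which is bounded for $\rho\le1/4$.

By symmetry assume $a\ge b$, so that $1\le a<k$. A nonzero term of $N_{ab}$ requires $j+a\ge k$, and hence $j\ge1$. It then requires $j+b\ge k$, so that $j\ge k-m/2$.

Gaussian hypercontractivity (Janson, 1997) gives $\|\nu_{l,j}\|_4\le\|\mathrm{He}_j\|_4\le3^{j/2}\sqrt{j!}$. Since the responses are independent under $\mathbb E^\circ$,

$$(\mathbb E^\circ N_{ab}^4)^{1/4}\le\sum_{j\ge k-m/2}(3\rho)^j\big(3(j+m)\big)^{m/2}\le C\rho^{\,k-m/2}.$$

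This proves (9). The sequence $\rho^{2k-m}s^m$ is geometric in $m$, so for $2\le m\le k$ it is at most $\rho^{2k-2}s^2+s^k$. Substituting in (8) gives (ii). $\square$

## References

- Aragon, Y. (1997). A Gauss implementation of multivariate sliced inverse regression. *Computational Statistics* **12** 355–372.
- Bardone, L. and Goldt, S. (2024). Sliding down the stairs: how correlated latent variables accelerate learning with neural networks. *International Conference on Machine Learning*.
- Chen, S. and Meka, R. (2020). Learning polynomials in few relevant dimensions. *Conference on Learning Theory*.
- Cook, R. D. and Weisberg, S. (1991). Discussion of Li (1991). *Journal of the American Statistical Association* **86** 328–332.
- Cornacchia, E., Mikulincer, D., and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.
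- Coudret, R., Girard, S., and Saracco, J. (2013). A new sliced inverse regression method for multivariate response regression. Preprint hal-00714981v2.
- Damian, A., Lee, J. D., and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
- Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
- Diakonikolas, I., Iakovidis, G., Kane, D. M., and Ren, L. (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
- Latourelle-Vigeant, H. and Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
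- Li, B., Wen, S., and Zhu, L. (2008). On a projective resampling method for dimension reduction with multivariate responses. *Journal of the American Statistical Association* **103** 1177–1186.
- Li, K.-C. (1991). Sliced inverse regression for dimension reduction, with discussion. *Journal of the American Statistical Association* **86** 316–342.
- Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *Journal of the American Statistical Association* **87** 1025–1039.
- Li, K.-C., Aragon, Y., Shedden, K., and Agnan, C. T. (2003). Dimension reduction for multivariate response data. *Journal of the American Statistical Association* **98** 99–109.
- Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* **41** 351–360.
- Tian, Y. (2026). Sufficient dimension reduction via generalized Stein's lemma. arXiv:2608.15121.
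- Troiani, E., Dandi, Y., Defilippis, L., Zdeborová, L., Loureiro, B., and Krzakala, F. (2024). Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zhu, L.-P., Zhu, L.-X., and Wen, S.-Q. (2010). On dimension reduction in regressions with multivariate responses. *Statistica Sinica* **20** 1291–1307.
- Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. *Journal of the American Statistical Association* **101** 1638–1651.
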